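# Exact Minimax Theorems for Distribution Functions under Shape Restrictions

Claude

*Autonomous unpublished manuscript*

**Summary.** Millar proved that the sample distribution function is asymptotically minimax among concave, monotone failure rate, and convex ordered distributions. We show that in each of these families, for every sample size $n$ and every lower semicontinuous distribution free loss, the minimax risk equals that over all continuous distributions. If the loss is also convex and rotation invariant, as Kuiper's distance is, this risk is exactly the risk of the sample distribution function with $n+1$ observations. A convex family has the unrestricted minimax risk for all $n$ and all lower semicontinuous distribution free losses if and only if arbitrarily many of its members are nearly carried by disjoint intervals. By contrast, for decreasing densities on $[0,1]$ bounded by $M$, with $2\le M\le\exp(n/\log^7n)$ and $n$ large, the best possible gain over the sample distribution function in Kolmogorov or Kuiper risk has exact order $n^{-2/3}(\log M)^{-1/3}$.

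## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz [5] showed that the sample distribution function (df) is asymptotically minimax among all continuous df's. Kiefer and Wolfowitz [12] obtained the same conclusion for the concave df's. Millar [15] then gave a general criterion covering increasing and decreasing failure rate (IFR, DFR) and the convex transforms of a smooth distribution; see also Wang [19]. These theorems say that, in the worst case, a shape restriction is worth $o(n)$ observations.

How many is it really worth? The answer given here is none. In all these families the asymptotic lower bound can be replaced, at each $n$, by the exact minimax risk of the unrestricted problem. This holds for the Kolmogorov, Cramér–von Mises and Anderson–Darling losses, among others. For convex transforms, the base distribution need only be continuous.

For many losses the solution is explicit. Suppose that error is measured by Kuiper's distance, the largest error in the probability of an interval. Then, among concave, IFR or DFR life distributions, *the sample df of $0,X_1,\dots,X_n$ is minimax, and its risk is that of the sample df of $n+1$ genuine observations.* The ordinary sample df therefore wastes exactly one observation.

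The criterion is geometric (Sect. 5). Millar's condition asks for many small perturbations of one distribution. Ours asks that blocks of mass can be moved far apart. For convex families it is necessary as well as sufficient (Sect. 7). Section 7 also measures what happens when the condition fails. If a decreasing density on $[0,1]$ is bounded by $M$, in the range stated in the Summary, the number of wasted observations is of order $n^{5/6}(\log M)^{-1/3}$.

*Earlier work and borrowed ideas.* Best invariant estimators of a df go back to Aggarwal [1]; for the Kolmogorov loss see [6]. Their minimaxity among *all* continuous df's is known for several losses, from Yu and Chow [20], Yu and Phadia [21], and later work surveyed and extended in [11]. The hard distributions in the method of Yu and Chow are uniform on measurable sets and carry no shape guarantee. Priors under which only ranks are informative were contemplated by Hill [10]. The random sequences used here to build such priors are due to Gravin, Sun and Tang [8]. Improving an invariant estimator by means of a fixed point of the line is an idea of Brown [4]. Second order minimax bounds for smooth classes under quadratic loss are due to Golubev and Levit [7], and the role of $\log M$ in monotone density estimation was found by Birgé [2].

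## 2. Decision Theoretic Setting

Let $X_1,\dots,X_n$ be a sample from a continuous df $F$, with left continuous inverse $F^{-1}$. Let $F_n$ be the usual step function sample df.

A *decision* is a probability $a$ on $[-\infty,\infty]$, and we write $a(t)=a[-\infty,t]$. This decision space contains that of [15], so our lower bounds apply there too. An *estimator* is a Markov kernel from $R^n$ to the decisions. Since randomization is allowed, it may be taken to depend only on the order statistics.

Let $F_*a$ be the image of $a$ under $F:[-\infty,\infty]\to[0,1]$. A loss is *distribution free* if it has the form

(2.1) $\quad L(F,a)=l(F_*a),$

where $l$ maps the probabilities on $[0,1]$ to $[0,\infty]$ and is lower semicontinuous for weak convergence. It may depend on $n$.

For example, with $\nu=F_*a$,
$$D^+=\sup_t\,(a(t)-F(t))=\sup_u\,(\nu[0,u]-u),\qquad D^-=\sup_t\,(F(t)-a(t))=\sup_u\,(u-\nu[0,u)).$$
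Thus the Kolmogorov distance $\max(D^+,D^-)$ and the Kuiper distance $V=D^++D^-$ are distribution free. So are their nonnegative, nondecreasing, left continuous functions. By Fatou's lemma, so is $\int(a-F)^2\psi(F)\,dF$ for any measurable weight $\psi\ge0$.

For a given loss, $r_n$ denotes the constant risk of $F_n$, and $R_n(\mathscr C)$ the minimax risk over a family $\mathscr C$ of continuous df's. Two laws are *within $\varepsilon$* if their values on every event differ by at most $\varepsilon$.

## 3. Step Estimators

Put $X_{(0)}=-\infty$, $X_{(n+1)}=\infty$ and $U_i=F(X_{(i)})$. A probability vector $w=(w_0,\dots,w_{n+1})$ defines the *step estimator* $\sum w_i\delta_{X_{(i)}}$, whose image under $F$ is
$$\nu_w=\sum_{i=0}^{n+1}w_i\delta_{U_i}.$$
Its risk does not depend on $F$. Define

(3.1) $\quad \rho_n=\min_w E\,l(\nu_w).$

The minimum exists by lower semicontinuity, and $R_n(\mathscr C)\le\rho_n$ for every $\mathscr C$. If all members of $\mathscr C$ are carried by $[0,\infty)$, the atom at $-\infty$ can be moved to $0$ without changing the loss.

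Call $l$ *circular* if it depends on $\nu$ only through its image on the circle $R/Z$ and is invariant under rotations. Write $\lambda$ for Lebesgue measure. The following losses are circular and convex in $\nu$:

- Kuiper's distance;
- the supremum of $|\nu-\lambda|$ over unions of $k$ arcs;
- the $p$-variation of $\nu-\lambda$ around the circle, $p\ge1$;
- Watson's loss $\min_c\int(a-F-c)^2dF$.

The next result takes the place of the Gaussian minimax evaluation in [15]. Its proof is in the appendix.

**Proposition 3.1.** *Let the distribution free loss $l$ be circular and convex, or a nondecreasing function of $V$. Then $\rho_n=r_{n+1}$, and the minimum in (3.1) is attained at $w_0=\dots=w_n=1/(n+1)$, $w_{n+1}=0$.*

## 4. Experiments Indexed by Increasing Sequences

A finite random sequence is *$\varepsilon$-spreadable* if any two of its subsequences of equal length have laws within $\varepsilon$. The following is Lemma 2.4 of [8]. A short proof, following their construction, is included in the appendix.

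**Proposition 4.1** (Gravin–Sun–Tang). *For every $m$ and $\varepsilon>0$ there are an integer $k$ and an $\varepsilon$-spreadable sequence $J_1<\dots<J_m$ with values in $\{1,\dots,k\}$.*

Let $\zeta_1,\dots,\zeta_m$ be independent, with $\zeta_b$ uniform on $((b-1)/m,b/m)$. If $F$ is a random df independent of them, call
$$Z=(F^{-1}(\zeta_1),\dots,F^{-1}(\zeta_m))$$
a *stratified sample*. A family $\mathscr C$ is *diffuse* if

(4.1) for every $m$ and $\varepsilon>0$, some prior on $\mathscr C$ makes $Z$ $\varepsilon$-spreadable.

Under such priors every estimator behaves like a randomized step estimator.

**Proposition 4.2.** *Let $\mathscr C$ be diffuse, and fix $n$ and an estimator $a$. Along some sequence of priors on $\mathscr C$, the measure $F_*a$ converges in law to $\nu_w$, where $w$ is random and independent of $U=(U_1,\dots,U_n)$.*

*Proof.* For each $m$ take the prior of (4.1) with $\varepsilon=1/m$. The vector $U$ is independent of $F$. Put $b_i=\lceil mU_i\rceil$ for $1\le i\le n$, and $b_0=0$, $b_{n+1}=m+1$. With probability tending to 1, all the differences $b_{i+1}-b_i$ are at least 2. Condition on such a value of $b=(b_i)$.

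The $U_i$ are now independent and uniform on their blocks. So the observations can be completed to a stratified sample $Z$ with $Z_{b_i}=X_{(i)}$, and the conditional law of $Z$ is the one in (4.1). Define
$$A_i=a(Z_{b_i+1}),\qquad A_i'=a(Z_{b_{i+1}-1}),\qquad 0\le i\le n.$$

Consider the following kernel on increasing sequences of length $2n+1$: apply the estimator to the terms in even positions, and evaluate the resulting df at the terms in odd positions. Both $A$ and $A'$ arise by applying this kernel to subsequences of $Z$. Their conditional laws are therefore within $1/m$ of each other. They are also within $1/m$ of the law $\mu_m$ obtained from $Z_1,\dots,Z_{2n+1}$, which does not depend on $b$. Since $0\le A_i\le A_i'\le1$,

(4.2) $\quad E(|A_i'-A_i|\mid b)\le 1/m.$

Let $w_i=A_i-A_{i-1}$, with $A_{-1}=0$ and $A_{n+1}=1$. For $1\le i\le n$, $w_i$ is the mass that $a$ gives to $(Z_{b_{i-1}+1},Z_{b_i+1}]$. All but $A_{i-1}'-A_{i-1}$ of this mass lies in $(Z_{b_i-1},Z_{b_i+1}]$, which $F$ maps to within $2/m$ of $U_i$. Similarly, the mass $w_0$ is mapped to within $1/m$ of 0, and all but $A_n'-A_n$ of the mass $w_{n+1}$ to within $1/m$ of 1. Hence the Wasserstein distance between $F_*a$ and $\nu_w$ is at most
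$$2/m+\sum_{i=0}^n(A_i'-A_i).$$
By (4.2), this tends to 0 in probability.

Finally, pass to a subsequence along which $\mu_m$ converges weakly. Since $|U_i-b_i/m|\le1/m$, the law of $(A,U)$ converges to a product law. The measure $\nu_w$ is a continuous function of $(A,U)$, and the result follows. QED

## 5. Sufficient Conditions that a Step Estimator be Exactly Minimax

**Proposition 5.1.** *Let $\mathscr C$ be diffuse. For every $n\ge1$ and every distribution free loss,*

(5.1) $\quad R_n(\mathscr C)=\rho_n.$

*For the losses of Proposition 3.1, $R_n(\mathscr C)=r_{n+1}$, and the sample df of $-\infty,X_1,\dots,X_n$ is minimax. For families on $[0,\infty)$, the point $-\infty$ may be replaced by $0$.*

For convex families, diffuseness follows from a condition that is easy to check. For $0<\varepsilon<\frac12$, the *$\varepsilon$-core* of $F$ is the compact interval $\{t:\varepsilon\le F(t)\le1-\varepsilon\}$. Call $\mathscr C$ *separated* if

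(5.2) for every $\varepsilon$ and $k$, there are $k$ members of $\mathscr C$ with pairwise disjoint $\varepsilon$-cores.

**Proposition 5.2.** *A convex separated family is diffuse.*

*Remark 1.* A family containing a diffuse family is diffuse. In particular, $\rho_n$ is also the minimax risk over all continuous df's.

*Remark 2.* Let $l(\nu)$ be circular and given by a seminorm of $\nu-\lambda$. Conditioning on the first $n$ observations and applying Jensen's inequality gives $nr_n\le(n+1)r_{n+1}$. In a diffuse family, therefore,
$$R_n(\mathscr C)\le r_n\le(1+1/n)\,R_n(\mathscr C).$$
The convergence hypothesis (5.4) of [15] is not needed. For instance, this covers $p$-variation with $1\le p\le2$, where the Brownian bridge has infinite loss.

*Remark 3.* The classical formula for the mean of the one-sided Kolmogorov statistic (see [3]) gives the minimax Kuiper risk of every diffuse family:
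$$R_n(\mathscr C)=\frac{n!}{(n+1)^{n+1}}\sum_{j=0}^n\frac{(n+1)^j}{j!}.$$

*Remark 4.* For the loss $\int(a-F)^2[F(1-F)]^{-1}dF$, the best step estimator is $F_n$ [1]. So $F_n$ itself is exactly minimax in every diffuse family, with risk $1/n$. For the Kolmogorov distance, (5.1) holds but we have no closed form for the weights; see [6].

*Proof of Proposition 5.1.* The maximum risk of an estimator is at least its Bayes risk under each prior of Proposition 4.2. By lower semicontinuity, the lower limit of these Bayes risks is at least $E\,l(\nu_w)$, with $w$ independent of $U$. Conditioning on $w$ shows that this is at least $\rho_n$. The remaining assertions follow from Proposition 3.1. QED

*Proof of Proposition 5.2.* Fix $m$ and $\varepsilon$, and take $J$ and $k$ from Proposition 4.1. Choose $G_1,\dots,G_k\in\mathscr C$ with disjoint $\eta$-cores, numbered from left to right. Let $Q_j$ be $G_j$ conditioned on its core. Set
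$$F=\frac1m\sum_{b=1}^m G_{J_b}\in\mathscr C,\qquad F'=\frac1m\sum_{b=1}^m Q_{J_b}.$$
Given $J$, a stratified sample from $F'$ has law $Q_{J_1}\times\dots\times Q_{J_m}$. Unconditionally it is therefore $\varepsilon$-spreadable.

For fixed $J$, the laws $F$ and $F'$ are within $2\eta$. Let $I_b=\{t:(b-1)/m<F(t)\le b/m\}$, and define $I_b'$ likewise from $F'$. On $I_b\triangle I_b'$, the value $F'(t)$ is within $2\eta$ of $(b-1)/m$ or $b/m$. This set thus has $F'$-measure at most $8\eta$. Consequently the laws $mF(\cdot\cap I_b)$ and $mF'(\cdot\cap I_b')$ of the $b$th terms are within $10m\eta$.

The stratified sample from $F$ is therefore $(\varepsilon+20m^2\eta)$-spreadable, and $\eta$ is arbitrary. QED

## 6. Examples

### 6a. Decreasing Densities and Decreasing Failure Rate

**Proposition 6.1.** *The finite mixtures of exponential distributions form a diffuse family. Hence so do the DFR distributions and the distributions with a decreasing density on $[0,\infty)$.*

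*Proof.* The cores of exponential distributions are the dilates of a compact subinterval of $(0,\infty)$, so Proposition 5.2 applies. Mixtures of exponentials have decreasing densities and log-convex survival functions. QED

For the Kolmogorov and Kuiper losses, a minimax estimator of a concave df can itself be taken concave. Indeed, if $F$ is concave and $\alpha\le a-F\le\beta$ on $[0,\infty)$, then the least concave majorant of $a$ satisfies the same inequalities (Marshall [14]). Applying this to the best step estimator, with its atom at 0, gives a finite sample counterpart of the theorem of [12].

### 6b. Convex Transformations and Increasing Failure Rate

The following families need not be convex. In [15, Sect. 6d] they are treated for twice differentiable $G$.

**Proposition 6.2.** *Let $G$ be any continuous df. The df's $G\circ g$, with $g$ an increasing convex bijection of the line, form a diffuse family. If $G(0)=0$, this remains true under the restriction $g(0)=0$.*

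*Proof.* Fix $m$ and $\varepsilon$, and take $J$ from Proposition 4.1. Put $\xi_b=G^{-1}(\zeta_b)$, and $y_b=G^{-1}(b/m)$ for $b<m$. Since $G^{-1}$ is strictly increasing, $y_c<\xi_b$ whenever $c<b$. For the same reason we can choose $y_m$, and then $T$, so large that with probability at least $1-\varepsilon$,

(6.1) $\quad e^{-T}\le y_c-\xi_b\le e^T\quad$ for all $b\le c$.

Let $\omega_1,\dots,\omega_m$ be further independent variables, uniform on $(0,1)$. For $H>2T$ define
$$s_b=\exp\{H(2J_b+\omega_b)\},\qquad g(x)=\max_b\,\{y_b+s_b(x-1)\}.$$
The stratified sample from $G\circ g$ is
$$Z_b=g^{-1}(\xi_b)=1-\max_c\,(y_c-\xi_b)/s_c.$$
Terms with $c<b$ are negative, while $s_c/s_b\ge e^H$ for $c>b$. So on (6.1) the maximum occurs at $c=b$, and
$$-\log(1-Z_b)=H(2J_b+\omega_b)-\log(y_b-\xi_b).$$

Given $J$ and $\xi$, the last term shifts a uniform variable of range $H$ by at most $T$. Hence the law of $(-\log(1-Z_b))_b$ on the event (6.1) differs by at most $\varepsilon+mT/H$ from that of $(H(2J_b+\omega_b))_b$, which is $\varepsilon$-spreadable. Thus $Z$ is $(3\varepsilon+2mT/H)$-spreadable. Take $H$ large.

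If $G(0)=0$, choose $\eta>0$ with $P(\xi_1<\eta)\le\varepsilon$, and replace $g(x)$ by $\max\{g(x),\eta x\}$. For large $H$ this function vanishes at 0. It gives the same $Z$ whenever (6.1) holds and $\xi_1\ge\eta$, because then $\eta Z_b<\eta\le\xi_b$. QED

For exponential $G$, the function $g$ is the cumulative failure rate. So the IFR family is diffuse. A convex function vanishing at 0 is star-shaped, so the star ordered families of [15] are diffuse too.

### 6c. A Known Mean

The mixtures of exponentials with mean 1 form a convex family. It is separated: an exponential with any mean less than 1 can be brought into the family by mixing in an arbitrarily small amount of another exponential. Thus a DFR distribution is no easier to estimate when its mean is known, although this knowledge places a linear constraint on all local perturbations.

### 6d. Smooth Densities

A nonempty convex family closed under translations is separated. So (5.1) holds for the $C^\infty$ densities of compact support, and for the location mixtures of any fixed density.

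## 7. Necessary Conditions

**Proposition 7.1.** *If $\mathscr C$ is not separated, then $R_n(\mathscr C)<\rho_n$ for every $n\ge2$, for both the Kolmogorov and the Kuiper distance. Consequently, for a convex family the following are equivalent:*

(i) *$\mathscr C$ is separated;*

(ii) *(5.1) holds for all $n$ and all distribution free losses;*

(iii) *(5.1) holds for one $n\ge2$ and one of these two distances.*

*Proof.* Only the first assertion remains to be proved. There are $\varepsilon$ and $k$ such that no $k+1$ members of $\mathscr C$ have disjoint $\varepsilon$-cores. Then some $k$ points $t_1,\dots,t_k$ meet every core. For finitely many intervals this follows by repeatedly selecting the smallest right endpoint. The general case follows by compactness of $[-\infty,\infty]^k$.

Let $d_i$ be the value of a best step estimator on $[X_{(i)},X_{(i+1)})$, so that
$$D^+=\max_i(d_i-U_i),\qquad D^-=\max_i(U_{i+1}-d_i).$$
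We claim that for some $1\le j\le n-1$ the following event has positive probability:

(7.1) $U_j<\varepsilon/2$, $U_{j+1}>1-\varepsilon/2$, and $U_{j+1}-d_j$ is the unique largest term in $D^-$ (Kuiper case) or in $\max(D^+,D^-)$ (Kolmogorov case).

In the Kuiper case $d_i=(i+1)/(n+1)$. Take $j=1$, with $U_1$ near 0 and $U_2$ near 1.

In the Kolmogorov case, convexity and reflection allow us to assume $d_i=1-d_{n-i}$. The constant estimator $\frac12$ has risk $\frac12$. The estimator jumping from $\frac38$ to $\frac58$ at $X_1$ is a mixture of step estimators and has risk $\frac7{16}$. Hence $d_0<\frac12$ and $d_1\le\frac12<d_n$. Let $j$ be the last index with $d_j=d_1$. Then (7.1) holds whenever $U_j$ is small enough and $1-U_{j+1}<U_1$. This proves the claim.

It follows that there are $p,h_0>0$ such that, with probability at least $p$, (7.1) holds and the largest term exceeds the others by at least $h_0$.

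Fix $0<h<\min(h_0,\varepsilon/4)$, and pick $t$ at random from $t_1,\dots,t_k$. If $X_{(i)}<t<X_{(i+1)}$ with $1\le i\le n-1$, lower the estimator by $h$ on $[X_{(i)},t)$ and raise it by $h$ on $[t,X_{(i+1)})$. Then take the running maximum and truncate to $[0,1]$. This last step increases neither $D^+$ nor $D^-$.

If $F(t)$ is at distance at least $2h$ from $U_i$ and $U_{i+1}$, the modified error on this gap lies in
$$[\,d_i-U_{i+1}+h,\ d_i-U_i-h\,],$$
so the loss does not increase. The probability that some $U_i$, $1\le i\le n$, is within $2h$ of $F(t)$ is at most $4nh$, and then the loss increases by at most $2h$. With probability at least $p/k$, the point $t$ lies in the core of $F$ and (7.1) holds with margin $h_0$. The loss then falls by at least $h$. Therefore
$$R_n(\mathscr C)\le\rho_n-hp/k+8nh^2,$$
which is less than $\rho_n$ for small $h$. QED

Convexity cannot be dropped from the equivalence. The normal location family is separated, but for large $n$ the usual parametric estimator has smaller Kuiper risk than $\rho_n$.

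When separation fails, the gain can be large even though $F_n$ remains asymptotically minimax. Let $\mathscr D_M$ consist of the distributions with a decreasing density on $[0,1]$ bounded by $M$.

**Proposition 7.2.** *There are absolute constants $c,C,n_0>0$ such that, for the Kolmogorov or the Kuiper distance, all $n\ge n_0$, and $2\le M\le\exp(n/\log^7n)$,*

(7.2) $\quad c\,n^{-2/3}(\log M)^{-1/3}\le r_n-R_n(\mathscr D_M)\le C\,n^{-2/3}(\log M)^{-1/3}.$

*The gain on the left is achieved by the least concave majorant of $F_n$.*

The proof is in the appendix. By (8.1) below, $r_n$ is a constant times $n^{-1/2}$, up to $O(n^{-1}\log n)$. So in $\mathscr D_M$ the sample df needs of order $n^{5/6}(\log M)^{-1/3}$ extra observations to match the minimax risk. The union of the $\mathscr D_M$ is convex and separated, and there, under Kuiper loss, it needs exactly one.

## 8. Appendix

### (a) Proof of Proposition 3.1

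Since $l$ is circular, we may add $w_{n+1}$ to $w_0$ and regard $w$ as a vector of $n+1$ weights. The spacings $L_i=U_{i+1}-U_i$, $0\le i\le n$, are uniform on the simplex. Write $l(\nu_w)=\phi(w,L)$.

Rotation by $-U_1$ shows that $\phi$ is unchanged when $w$ and $L$ are shifted cyclically together. Hence the law of $\phi(w,L)$ is unchanged when $w$ alone is shifted. The average of the cyclic shifts of $w$ is the equal weight vector. If $l$ is convex, Jensen's inequality shows that this vector is optimal.

Next, $V$ is the maximum of $\nu_w(I)-\lambda(I)$ over closed arcs $I$ with endpoints among the $U_i$. It is thus a maximum of linear forms in $(w,L)$, and $\{(w,L):V\le x\}$ is convex. By the Brunn–Minkowski inequality, $P(V\le x)^{1/n}$ is concave in $w$ where it is positive. Equal weights therefore maximize $P(V\le x)$ for every $x$, and so minimize the mean of every nondecreasing function of $V$.

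Finally, rotate $n+1$ independent uniform points so that the last one drawn lies at 0. The others are still independent and uniform. So the risk with equal weights is $r_{n+1}$. QED

### (b) Proof of Proposition 4.1

We show by induction on $r$ that the conclusion holds, for every $\varepsilon$, for subsequences of length at most $r$. For $r=0$ take $J_b=b$.

Suppose that $J$ works for $r$ and is bounded by $k$. Let $T\ge2$ be an integer. Given $J$, take independent variables $\gamma_0$ uniform on $\{1,\dots,T^{k+1}\}$ and $\gamma_b$ uniform on $\{1,\dots,T^{J_b}\}$. Put $J_b'=\gamma_0+\dots+\gamma_b$.

Fix $b_0<\dots<b_s$ with $s\le r$. Condition on $J$ and on all the $\gamma$'s except $\gamma_0,\gamma_{b_1},\dots,\gamma_{b_s}$. Then $J'_{b_0}$ and the differences $J'_{b_i}-J'_{b_{i-1}}$ are translates of these $s+1$ variables, each by at most a fraction $2/T$ of its range. So the law of $(J'_{b_0},\dots,J'_{b_s})$ is within $2(r+1)/T$ of the image of the law of $(J_{b_1},\dots,J_{b_s})$ under a kernel that does not depend on the indices.

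Thus $J'$ works for $r+1$, with error $\varepsilon+4(r+1)/T$. QED

### (c) Proof of Proposition 7.2

Put $S=\log M$ and $\Delta=n^{-2/3}S^{-1/3}$, so that $\Delta\ge n^{-1}(\log n)^{7/3}$. The letters $c,C$ denote positive absolute constants, and $n$ is large.

Let $W$ be a Brownian bridge, and let $\|W\|$ be its Kolmogorov or Kuiper norm, according to the loss. The Komlós–Major–Tusnády theorem [13] gives a coupling with

(8.1) $\quad E\sup_t|F(t)-F_n(t)-n^{-1/2}W(F(t))|\le Cn^{-1}\log n.$

In particular, $r_n=n^{-1/2}E\|W\|+o(\Delta)$, uniformly in $M$.

*The left inequality.* We first show, in the spirit of Ritter [16], that every set $T\subset[0,1]$ of $K$ points satisfies

(8.2) $\quad P(\max W-\max_TW\ge cK^{-1/2})\ge0.9.$

The location $\tau$ of the maximum is uniform. By Vervaat's theorem [18], $e(u)=W(\tau)-W(\tau+u\bmod1)$ is a standard Brownian excursion. It has the law of $(1-u)B(u/(1-u))$, where $B$ is a three dimensional Bessel process. Scaling and transience of $B$, with time reversal of $e$, give
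$$P\Big(\inf_{[h,1-h]}e<c\sqrt h\Big)\le1/20\qquad\text{for all }0<h<\tfrac12 .$$
For $h=1/(40K)$, the probability that $\tau$ is within circular distance $h$ of $T$ is at most $1/20$. This proves (8.2).

Now let $F\in\mathscr D_M$ have density $f$. Take as knots the points $j/K$, the $j/K$ quantiles of $F$, and the points where $f$ crosses the levels $j/K$ and $M^{j/K}$, for $0\le j\le K$. There are at most $4K+4$ knots.

On a piece where $f\le1$, both the length and the oscillation of $f$ are at most $1/K$. On any other piece, the mass is at most $1/K$ and $f$ varies by a factor of at most $e^{S/K}$. Hence $F$ exceeds its polygonal interpolant by at most $2S/K^2$.

The least concave majorant $\tilde F_n$ lies above the polygonal interpolant of $F_n$. Together with Marshall's inequality (Sect. 6a), this gives
$$\sup(F-\tilde F_n)\le\max_{\rm knots}(F-F_n)+2S/K^2,\qquad \sup(\tilde F_n-F)\le\sup(F_n-F).$$
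Apply (8.1) and (8.2). For the Kolmogorov distance, use also that $\max W-\max(-W)\ge c$ with probability at least $0.4$. In either case the risk of $\tilde F_n$ is at most
$$r_n-c(nK)^{-1/2}+2S/K^2+Cn^{-1}\log n.$$
Taking $K$ to be a large constant multiple of $(nS^2)^{1/3}$ makes this at most $r_n-c\Delta$.

*The right inequality.* We construct a prior, couple its posterior to a Brownian bridge, and bound the coupling error at the extrema of the bridge.

**Step 1: the prior.** Choose $K=2^q$ with $K\le(nS^2)^{1/3}<2K$, so that $n/K\ge(\log n)^{14/3}$. For $0\le j<q$ put
$$\sigma_j=\tfrac1{500}\min\{(q-j)^2S/K,\ 1/q\},\qquad \gamma_j=8\sum_{i=j}^{q-1}\sigma_i.$$
Then

(8.3) $\quad (nK)^{-1/2}+\sum_j(n\sigma_j)^{-1}\le C\Delta.$

Divide $[0,1]$ into $K$ intervals, regarded as the leaves of a binary tree of depth $q$. Choose the lengths so that, when two adjacent leaves have their last common ancestor at depth $j$, the right one is $e^{\gamma_j}$ times as long as the left.

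A node $v$ of depth $j<q$ passes a fraction $\theta_v$ of its mass $p_v$ to its left child. Let the $\theta_v$ be independent, with densities
$$\pi_j(\theta)=\sigma_j^{-1}\cos^2\big(\pi(\theta-\tfrac12)/(2\sigma_j)\big),\qquad |\theta-\tfrac12|\le\sigma_j .$$
Spread the mass uniformly within each leaf.

Across a boundary of depth $j$, the leaf masses differ by a factor of at most $e^{\gamma_j}$. So the density falls there by a factor between 1 and $e^{2\gamma_j}$. Since $\sum_{i\ge1}i^32^{-i}=26$, we have $\sum_j2^{j+1}\gamma_j\le416S/500<S$. The last leaf has density at most 1, so $F\in\mathscr D_M$. Also $|\log(2^jp_v)|\le0.008$ at depth $j$.

Let $n_v$ be the number of observations in $v$, let $\hat p_v=n_v/n$, and let $\hat\theta_v$ be the fraction of these observations in the left child. By Bernstein's inequality, with probability at least $1-n^{-2}$, at all depths $j$,

(8.4) $\quad |\hat p_v-p_v|\le C(2^{-j}n^{-1}\log n)^{1/2},\qquad |\hat\theta_v-\theta_v|\le C(2^jn^{-1}\log n)^{1/2}.$

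In particular, the event $\Gamma$ that $0.9\le2^j\hat p_v\le1.1$ at all nodes, including the leaves, has probability at least $1-n^{-2}$. This event depends only on the data.

**Step 2: the coupling.** Fix data in $\Gamma$. The $\theta_v$ are independent under the posterior. Couple each one monotonically to a standard normal variable $N_v$, and set
$$s_v^2=\hat\theta_v(1-\hat\theta_v)/n_v,\qquad \eta_v=\theta_v-\hat\theta_v-s_vN_v .$$

We use the following consequence of the Gaussian transportation and logarithmic Sobolev inequalities [17, 9]. If $\mu$ has density $\varphi$ with respect to a normal law of variance $s^2$, then their squared quadratic Wasserstein distance is at most $s^4\int(\varphi'/\varphi)^2d\mu$.

For the posterior of $\theta_v$, relative to $N(\hat\theta_v,s_v^2)$,
$$\frac{\varphi'}{\varphi}(\theta)=\frac{\pi_j'}{\pi_j}(\theta)+n_v(\hat\theta_v-\theta)\Big[\frac1{\theta(1-\theta)}-\frac1{\hat\theta_v(1-\hat\theta_v)}\Big].$$
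Under the prior, the first term has second moment $\pi^2/\sigma_j^2$. On $\Gamma$, the second is at most $Cn_v(\hat\theta_v-\theta)^2$ in absolute value. Its second moment is bounded, by the binomial fourth moment. Since $\hat p_vs_v^2\le1/(4n)$,

(8.5) $\quad E(\hat p_v^2\eta_v^2;\Gamma)\le C(n\sigma_j)^{-2}.$

Let $I_v\subset[0,1]$ be the interval whose endpoints are the values of $F_n$ at the endpoints of $v$. Let $\Lambda_v$ be the tent function on $I_v$, of height 1 at the point separating its two children. Define $W$ as $\sqrt n\sum_v\hat p_vs_vN_v\Lambda_v$ plus independent bridges on the leaf intervals. By Lévy's construction, $W$ is a standard Brownian bridge given the data.

At each leaf endpoint $t$, successive linear interpolation gives
$$F(t)-F_n(t)=\sum_vp_v(\theta_v-\hat\theta_v)\Lambda_v(F_n(t)).$$
Therefore

(8.6) $\quad \big|F(t)-F_n(t)-n^{-1/2}W(F_n(t))\big|\le\sum_v\big(\hat p_v|\eta_v|+|p_v-\hat p_v|\,|\theta_v-\hat\theta_v|\big)\Lambda_v(F_n(t)).$

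**Step 3: the error at the extrema.** Let $\tau^+$ and $\tau^-$ locate the maximum and minimum of $W$. Let $t^\pm$ be the left endpoint of the leaf $v$ with $\tau^\pm\in I_v$. Write $O_v$ for the oscillation of $W$ on $I_v$.

Given the data and the increments of $W$ on $I_v$, the rest of the path, read around the circle, is a Brownian bridge of duration $1-\hat p_v$. Such a bridge stays below a level lying $x$ and $y$ above its endpoints with probability $1-\exp\{-2xy/(1-\hat p_v)\}$. So for $v$ other than the root,

(8.7) $\quad P(\tau^\pm\in I_v\mid\text{data, increments of }W\text{ on }I_v)\le5O_v^2.$

The variable $\eta_v$ is determined by the quantities conditioned on in (8.7), and $E(O_v^4;\Gamma)\le C4^{-j}$ at depth $j$. By (8.5) and the Cauchy–Schwarz inequality,
$$\sum_{v\text{ of depth }j}E\big(\hat p_v|\eta_v|;\ \tau^\pm\in I_v,\ \Gamma\big)\le C(n\sigma_j)^{-1}.$$
For the root, this follows directly from (8.5).

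Only nodes with $\tau^\pm\in I_v$ contribute to (8.6) at $t^\pm$. By (8.4), the product terms there have total expectation $O(n^{-1}\log^2n)$. Moreover, (8.7) applied to the leaves gives
$$E\big(|W(\tau^\pm)-W(F_n(t^\pm))|;\Gamma\big)\le5\sum_{\rm leaves}E(O_v^3;\Gamma)\le CK^{-1/2}.$$
Combining these bounds with (8.3),

(8.8) $\quad E\big(|(F-F_n)(t^\pm)-n^{-1/2}W(\tau^\pm)|;\Gamma\big)\le C\Delta.$

**Step 4: conclusion.** The Kuiper loss of any estimator $a$ is at least $(F-a)(t^+)-(F-a)(t^-)$. Its Kolmogorov loss is at least $(F-a)(t^+)$ when $\max W>\max(-W)$, and at least $-(F-a)(t^-)$ otherwise.

In either bound write $F-a=(F-F_n)+(F_n-a)$. Given the data and $a$, the bridges $W$ and $-W$ have the same law, so the contribution of $F_n-a$ has mean zero. By (8.8), the Bayes risk of $a$ is at least
$$P(\Gamma)\,n^{-1/2}E\|W\|-C\Delta\ge r_n-C\Delta.\qquad\text{QED}$$
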